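# A Two-Variable Logic for Characterizing Log-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2023a) translated log-precision transformers into first-order logic with majority, and left open the problem of finding a logic that matches transformers in both directions. Their logic is known to match only when arbitrary polynomial resources are allowed. We show that a much smaller logic matches transformers at every polynomial scale. This logic, $\mathsf{FOC}^2$, has two variables, counting terms, addition and multiplication. Every sentence is computed by a fixed-weight softmax transformer, with no padding. Conversely, every such transformer whose floats have polynomial range is expressed by a sentence, rounding errors included, once its $N$ tokens are padded to $N^{1+\varepsilon}$ for any $\varepsilon>0$. Thus transformers and sentences need exactly the same padding exponent on every language. Average-hard attention gives the same exponent. The languages of exponent $1$ are exactly those recognized without padding, for every $\delta>0$, by uniform transformers of width $O(n^\delta)$ and constant head dimension.

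> $$(\exists i.\ 2i=N)\ \wedge\ \forall i.\,\forall j.\ \big(2j=2i+N\ \to\ (\mathtt a(i)\leftrightarrow \mathtt a(j))\big)$$
>
> `abbabb` ✓  `abbaba` ✗  `ababa` ✗
>
> **Figure 1:** An $\mathsf{FOC}^2$ sentence for the copy language $\{ww\}$, where $N$ is the string length. Like an attention head, a formula relates only two positions at a time.

## 1 Introduction

A symbolic description of transformers is most useful when it works in both directions. Translating transformers into a logic shows that the logic misses nothing they do. Translating back shows that an algorithm written in the logic is one a transformer can run.

Merrill and Sabharwal (2023a) gave the first direction for log-precision transformers, using first-order logic with majority, $\mathsf{FO(M)}$. They expected that many $\mathsf{FO(M)}$ sentences are beyond transformers, and posed an exact logical characterization as an open problem.

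Exact characterizations have since been found for unique hard attention (Yang et al., 2024), constant precision (Li and Cotterell, 2025), and constant-precision activations with unrounded attention sums (Yang et al., 2025). In these models a position carries a constant number of bits, so it cannot store a pointer or a count. For richer models, several counting logics have been compiled into transformers, without a converse (Barceló et al., 2024; Yang and Chiang, 2024).

At log precision, the known equivalences with circuit classes allow arbitrary polynomial width (Li et al., 2024) or padding (Merrill and Sabharwal, 2025; London and Kanade, 2025; Svete et al., 2026). The closest result is that of Merrill and Sabharwal (2025). They evaluate a $k$-variable sentence with $n^k$ blank tokens, and conclude that polynomially padded transformers recognize exactly $\mathsf{FO(M)}$. This does not say what can be done with about $n$ tokens, or about $n^2$. We answer that question.

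**Theorem 1** (Informal version of Theorem 2). *Every $\mathsf{FOC}^2$ sentence is computed by a log-precision transformer on the same input. For every $\varepsilon>0$, every log-precision transformer on $N$ tokens is expressed by an $\mathsf{FOC}^2$ sentence on the input padded to $N^{1+\varepsilon}$ tokens.*

The second direction is the harder one. A head exponentiates and rounds $N^2$ numbers, and later layers can amplify any of the rounding errors. A sentence has no room to store these numbers, and it can relate two positions only through polynomial inequalities. We show that, for each query, the keys split into $N^\varepsilon$ pieces on which the rounded computation is exactly a polynomial of constant degree. For the exponential, this rests on the determinant method of Bombieri and Pila (1989).

**A transformer-complete language.** Merrill and Sabharwal (2023a) suggested looking for a language like RASP (Weiss et al., 2021) that provably expresses every transformer. $\mathsf{FOC}^2$ can be read as such a language. Its only operation across positions is RASP's `selector_width`, with selectors given by polynomial inequalities. It has no reals, exponentials or rounding, and all of its programs compile back into transformers.

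**Scope.** We do not prove that the factor $N^\varepsilon$ can be removed. We follow the architecture of Merrill and Sabharwal (2023a), but we require floats to have polynomial range, so that the exponent field has $\log\log N+O(1)$ bits. Our softmax construction makes deliberate use of truncation. Theorem 3 reaches the same logic with hard attention and no such use.

**Contributions.** We prove the following:

1. Log-precision transformers and $\mathsf{FOC}^2$ need the same padding exponent on every language (Theorem 2), and so do average-hard attention transformers (Theorem 3).
2. Exponent $1$ exactly characterizes unpadded transformers of arbitrarily small polynomial width and constant head dimension (Theorem 4).

## 2 Preliminaries: Transformers and $\mathsf{FOC}^2$

Write $[N]=\{1,\dots,N\}$, and $\mathbb 1[\phi]$ for the truth value of $\phi$. We identify languages that differ on finitely many strings, so lengths are always assumed large. $\mathsf{TC}^0$ means logtime-uniform $\mathsf{TC}^0$, which equals $\mathsf{FO(M)}$ (Barrington et al., 1990).

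A function on binary strings is **easy** if it is a finite composition of functions with linear output length, each computable in $\mathsf{TC}^0$ or in linear time on a multitape Turing machine. We apply easy functions only to arguments of $O(\log N)$ bits, which may include $N$. Iterated addition, iterated multiplication and division are in $\mathsf{TC}^0$ (Hesse et al., 2002), as are integer roots of fixed degree (Jeřábek, 2012).

### 2.1 Transformers

Let $p,E=O(\log N)$ be positive, easy functions of the context length $N$. A **float** is a number $k2^e$ with integers $|k|<2^p$ and $|e|\le E$. We encode a float $x$ by the integer $2^Ex$. The **truncation** $\langle x\rangle$ of a real $x$ is the float of largest magnitude between $0$ and $x$.

Every product, quotient, square root and exponential is the truncation of its exact value. As in Merrill and Sabharwal (2023b), a sum of any number of terms is formed exactly and truncated once. Division by zero returns zero.

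**Definition 1.** A **transformer** has a constant number of layers, $h$ heads of dimension $d$, model dimension $m=hd$, and dyadic rational weights. None of these depends on $N$. On an input $x$ of length $N$ it computes as follows.

1. *Embeddings.* $\mathbf h_i=\mathbf e_{x_i}+f(i,N)$, where the positional encoding $f$ is easy.
2. *Attention.* Each head forms $\mathbf q_i,\mathbf k_i,\mathbf v_i$ as affine functions of $\mathrm{lnorm}(\mathbf h_i)$, and then
$$z_{ij}=\Big\langle \big\langle \textstyle\sum_t\langle q_{it}k_{jt}\rangle\big\rangle\big/\langle\sqrt d\rangle\Big\rangle,\qquad s_{ij}=\langle \exp z_{ij}\rangle,$$
$$Z_i=\big\langle\textstyle\sum_j s_{ij}\big\rangle,\qquad \mathbf a_i=\Big\langle\textstyle\sum_j\big\langle\langle s_{ij}/Z_i\rangle\,\mathbf v_j\big\rangle\Big\rangle .$$
3. *Feedforward.* With the head outputs concatenated, $\mathbf o_i=\mathbf W_o\mathbf a_i+\mathbf b_o+\mathbf h_i$. The next state is $\mathbf W_2\,\mathrm{act}(\mathbf W_1\mathrm{lnorm}(\mathbf o_i)+\mathbf b_1)+\mathbf b_2+\mathbf o_i$, where the nonlinearity $\mathrm{act}$ is easy.
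4. *Output.* After the last layer, accept if $\mathbf w^\top\mathrm{lnorm}(\mathbf h_N)+b>0$.

Here $\mathrm{lnorm}$ subtracts the mean, divides by the Euclidean norm, and applies a gain and a bias.

A **hard transformer** omits $\mathrm{lnorm}$. It sets $s_{ij}=1$ if $j$ maximizes $z_{ij}$, and $s_{ij}=0$ otherwise.

### 2.2 Two-Variable Logic with Counting

Our logic is a two-variable fragment of first-order logic with counting terms (Kuske and Schweikardt, 2017), in which positions also serve as numbers. Grohe (2023) used a related logic to describe graph neural networks.

**Definition 2.** $\mathsf{FOC}^2$ has two reusable variables $i,j$, ranging over the positions $[N]$. With $v\in\{i,j\}$ and $\sigma$ a letter, its terms and formulas are
$$t::=1\mid v\mid t+t\mid t-t\mid t\cdot t\mid \#v.\,\phi,\qquad\quad \phi::=\sigma(v)\mid t\le t\mid\neg\phi\mid\phi\wedge\phi .$$
Terms denote integers. The term $\#v.\,\phi$ binds $v$ and counts the positions satisfying $\phi$. The formula $\sigma(v)$ says that position $v$ holds $\sigma$. A *sentence* is a formula without free variables.

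The length $N$ is the term $\#j.\,(1\le1)$. Existential, universal and majority quantifiers are abbreviations.

**Example 1** ($k$-Dyck). Define the level and rank of a bracket by
$$\mathrm{lev}(i)=\#j.\,(j\le i\wedge\mathrm{open}(j))-\#j.\,(j<i\wedge\mathrm{close}(j)),$$
$$\mathrm{rk}(i)=\#j.\,(j\le i\wedge \mathrm{lev}(j)=\mathrm{lev}(i)).$$
A string is well bracketed iff three conditions hold. All levels are positive. Half of the brackets are opening. Whenever $i$ is opening, $\mathrm{lev}(j)=\mathrm{lev}(i)$ and $\mathrm{rk}(j)=\mathrm{rk}(i)+1$, the types of $i$ and $j$ agree.

**Definition 3.** For rational $a\ge1$ and $|x|=n$, let $\mathrm{pad}_a(x)$ be $x$ followed by blanks, up to total length $\lfloor n^a\rfloor$. A language $L$ is in $\mathsf{Soft}[a]$ if some transformer accepts $\mathrm{pad}_a(x)$ exactly when $x\in L$. Define $\mathsf{Hard}[a]$ and $\mathsf{FOC}^2[a]$ likewise, using hard transformers and sentences.

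## 3 Softmax Transformers Can Count Exactly

**Proposition 1.** *Every $\mathsf{FOC}^2$ sentence is computed, without padding, by a transformer with one head per layer, ReLU activations and a linear-time positional encoding.*

Layer norm and fixed weights keep all scores bounded, so no head can concentrate on a few positions. We instead use truncation to make the score take only two values. Rounding has been used as a computational resource before (Li et al., 2024; Park et al., 2026), as have opposite pairs of coordinates to control layer norm (Chiang et al., 2023).

**Registers.** Let $\ell=\lceil\log_2 N\rceil$ and $\Lambda=42!$. All integers stored below are bounded by a polynomial in $N$ that depends only on the sentence. Choose $p=\Theta(\log N)$ so large that they stay below $2^{p/4}$ after multiplication by $\Lambda2^\ell$. Set $E=8p$.

Each letter owns four coordinates. They equal $(\frac12,\frac12,-\frac12,-\frac12)$ where that letter occurs, and zero elsewhere. All other coordinates come in opposite pairs of magnitude at most $2^{-p}$. The mean of such a state is $0$, and its sum of squares truncates to $1$. So layer norm with gain $1$ and bias $0$ is the identity.

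A **register** holding the integer $X$ is a pair $\pm\Lambda X2^{-3p}$. Results are always written to fresh coordinates, and unused sublayers output zero. Feedforward blocks compute fixed linear combinations and ReLUs of registers exactly.

The positional encoding supplies registers holding $1$, $i$, $N$ and the powers of two used below. If $y$ is the first coordinate owned by $\sigma$, then $\mathrm{ReLU}(\Lambda2^{-3p}-y)$ gives a register holding $\mathbb 1[x_i\ne\sigma]$.

**Lemma 1.** *Let $P(i,j)=\sum_tq_t(i)k_t(j)$ for a fixed number of registers $q_t,k_t$. Let $\Gamma=N^{O(1)}$ be a positive integer power of two (possibly $1$) computable in linear time. A constant number of layers can write $\Gamma\cdot|\{j:P(i,j)\ge0\}|$ to a register at each position $i$.*

*Proof.* Split $[N]$ into four nearly equal intervals. It suffices to find the count $c=c(i)$ inside one interval $A$. Let $A'$ be the next $|A|$ positions in cyclic order, $j^-$ the first of them, and $j^+$ the position after $A'$. Let $K$ be a power of two exceeding $42N\Gamma$ and every $|P(i,j)|$. Put $\mu_j=0$ on $A$, $\mu_{j^+}=1$, and $\mu_j=-1$ elsewhere. The positional encoding supplies $K\mu_j$.

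Take $d$ to be a power of $4$. Using the query and key biases for the first term, we make the exact inner product equal to
$$16\sqrt d+\Lambda^22^{-6p}\big(P(i,j)+K\mu_j\big).$$
Each product in it is a float, and the second term has magnitude below $2^{-5p}$. Write $\tau=2^{-p}$. The largest float below $16$ is $16(1-\tau)$. Hence $z_{ij}=16$ if $P(i,j)+K\mu_j\ge0$, and $z_{ij}=16(1-\tau)$ otherwise.

For fixed $i$, let $\alpha_+$ and $\alpha_-$ be the two corresponding weights $\langle s_{ij}/Z_i\rangle$. Both are $(1+O(\tau))/N$. Each truncation here loses a factor of at most $1-2\tau$, so
$$e^{16\tau}(1-2\tau)^2\le\alpha_+/\alpha_-\le e^{16\tau}(1-2\tau)^{-2}.$$
Thus $0<\alpha_+-\alpha_-<21\tau/N<42\cdot2^{-\ell-p}$. Both weights exceed $2^{-\ell-1}$, so both are multiples of $2^{-\ell-p}$. Therefore
$$\alpha_+-\alpha_-=\kappa\,2^{-\ell-p}\qquad\text{for some }\kappa=\kappa(i)\in[42].$$

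The positional encoding supplies two value coordinates,
$$\Gamma2^{\ell-2p}\big(\mathbb 1[j\in A]-\mathbb 1[j\in A']\big)\quad\text{and}\quad K2^{\ell-2p}\big(\mathbb 1[j=j^+]-\mathbb 1[j=j^-]\big).$$
Their products with the weights are exact, since each value is zero or a signed power of two. Every position of $A'$ has weight $\alpha_-$, and $j^+$ has weight $\alpha_+$. So the head outputs exactly $\kappa c\Gamma2^{-3p}$ and $\kappa K2^{-3p}$.

Finally, since $\kappa c\Gamma<K$,
$$\sum_{t=1}^{42}\frac\Lambda t\,\mathrm{ReLU}\big(\kappa c\Gamma-|\kappa K-tK|\big)=\Lambda c\Gamma .$$
Given $K2^{-3p}$ from the positional encoding, two feedforward blocks evaluate this expression at scale $2^{-3p}$ with integer weights. ∎

**Lemma 2.** *Any fixed integer polynomial in registers with values in $\{0,\dots,N\}$ can be written to a register by a constant number of layers.*

*Proof.* For $0\le X\le N$ and $Y\ge1$, we have $\lfloor X/Y\rfloor=|\{j:X-Yj\ge0\}|$. So Lemma 1 computes $\Gamma\lfloor X/Y\rfloor$.

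If $X,Y\ge1$ and $XY\le\sqrt N$, then
$$XY=\big\lfloor N\big/\lfloor\lfloor N/X\rfloor/Y\rfloor\big\rfloor .$$
Indeed, the denominator is $t=\lfloor N/(XY)\rfloor\ge XY$, and $N=tXY+r$ with $0\le r<XY\le t$. Applying this to $X+1$ and $Y+1$ also handles zero factors.

Let the polynomial have degree $D\ge1$, and put $R=2^{\lfloor\ell/(4D)\rfloor}$. Each argument has $O(1)$ digits $\lfloor X/R^r\rfloor-R\lfloor X/R^{r+1}\rfloor$, which we can compute. The polynomial is a fixed integer combination of terms $R^rY$, where $Y$ is a product of at most $D$ digits. Since $R^D\le\sqrt N$, we can compute $Y$, and then $R^r\lfloor Y/1\rfloor$. ∎

*Proof of Proposition 1.* Call variables, letter indicators and counting terms *basic*. A basic term has at most one free variable and takes values in $\{0,\dots,N\}$. By induction on nesting, we store at each position the value that each basic term takes there.

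Consider $\#j.\,\phi$, the other variable being symmetric. The formula $\phi$ is a Boolean combination of inequalities $P_1\ge0,\dots,P_r\ge0$. Each $P_s$ is a polynomial in basic terms already stored at $i$ and at $j$.

For $U\subseteq[r]$, let $P_U=\prod_{s\in U}(2P_s+1)$, which is never zero. Expand $\mathbb 1[\phi]$ as a multilinear polynomial in the signs of the $2P_s+1$. This gives fixed integers $c_U$ with
$$\#j.\,\phi=2^{-r}\sum_Uc_U\big(2\,|\{j:P_U(i,j)\ge0\}|-N\big).\tag{1}$$
Each $P_U$ has the form $\sum_tq_t(i)k_t(j)$, where Lemma 2 computes $q_t$ and $k_t$. Lemma 1 then computes the counts in (1). For a sentence $\phi$, the output head tests whether $\#j.\,\phi$ is positive. ∎

## 4 Main Result: Characterizing Log-Precision Transformers by $\mathsf{FOC}^2$

**Theorem 2.** *For all rationals $1\le a<a'$,*
$$\mathsf{FOC}^2[a]\subseteq\mathsf{Soft}[a]\subseteq\mathsf{FOC}^2[a'].$$

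The gap $a'-a$ can be arbitrarily small, whatever the depth, dimension and precision of the transformer. This gives exact equalities.

**Corollary 2.1.** *For every language $L$,*
$$\inf\{a:L\in\mathsf{Soft}[a]\}=\inf\{a:L\in\mathsf{FOC}^2[a]\}.$$
*For every real $b>1$, $\bigcup_{a<b}\mathsf{Soft}[a]=\bigcup_{a<b}\mathsf{FOC}^2[a]$.*

We call the common infimum the **exponent** of $L$. It is finite exactly when $L\in\mathsf{FO(M)}$: padded sentences can be evaluated in $\mathsf{TC}^0$, and the proof of Lemma 3(f) below gives the converse. The exponent does not change if attention is made hard.

**Theorem 3** (Proof in Appendix B). *For all rationals $1\le a<a'$, $\mathsf{FOC}^2[a]\subseteq\mathsf{Hard}[a']$ and $\mathsf{Hard}[a]\subseteq\mathsf{FOC}^2[a']$.*

We can also trade padding for width. A **uniform family of width $O(n^\delta)$** follows Definition 1 with constant depth and constant head dimension, but its model dimension and feedforward width are $O(n^\delta)$. These two sizes are easy functions of $n$. Each weight and each coordinate of the positional encoding is an easy function of $n$ and its indices.

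**Theorem 4** (Proof in Appendix C). *A language belongs to $\bigcap_{a>1}\mathsf{FOC}^2[a]$ if and only if, for every $\delta>0$, it is recognized without padding by a uniform family of width $O(n^\delta)$.*

The $\mathsf{FO(M)}$ bound shows unconditionally that transformers cannot compute permanents. At exponent $1$, a standard argument excludes a problem in the second level of the polynomial hierarchy.

**Corollary 2.2** (Proof in Appendix D). *The language of true $\exists\forall$ quantified Boolean formulas has exponent greater than $1$. In particular, no unpadded transformer recognizes it.*

## 5 Preliminaries for Proving Theorem 2

Fix $a<a'$, and let $N=\lfloor n^a\rfloor$ and $M=\lfloor n^{a'}\rfloor$. Terms are now evaluated on $\mathrm{pad}_{a'}(x)$, whose first $N$ symbols are the transformer's input. The number $n$ is a closed term. So are the rational powers that we need, since $\lfloor n^{r/s}\rfloor=\#j.\,(j^s\le n^r)$ whenever this is at most $M$.

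### 5.1 Arrays

An *index set* is a product $X=[n_1]\times\dots\times[n_k]$, where the $n_r$ are closed terms. It is **small** if $|X|\le M^{1-\gamma}$ for a constant $\gamma>0$. The set $[N]$ is small. If $X$ is small, then so is $X\times[\lfloor M^\varepsilon\rfloor]$ for sufficiently small $\varepsilon>0$.

An **array** on $X$ is a map $A:X\to\mathbb Z$ depending on the input. It is **definable** if some term $t(i)$ equals $A(\xi)$ whenever $i$ is the lexicographic rank of $\xi$. Its entries then have magnitude $M^{O(1)}$. A **condition** is a fixed Boolean combination of polynomial inequalities.

**Lemma 3.** *Let $\bar A$ and $\bar B$ be tuples of definable arrays on small sets $X$ and $Y$. Let $\phi(\xi,\zeta)$ be a condition, and $Q(\xi,\zeta)$ a fixed integer polynomial, in $\bar A(\xi)$ and $\bar B(\zeta)$. The following arrays on $X$ are definable:*

- *(a) the coordinates of $\xi$, and polynomials, truth values of conditions and floor quotients in $\bar A(\xi)$;*
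- *(b) the number of $\zeta\in Y$ satisfying $\phi(\xi,\zeta)$;*
- *(c) $B(g(\xi))$, for $B$ in $\bar B$ and any $g:X\to Y$ with definable coordinates;*
- *(d) the sum of $Q(\xi,\zeta)$ over all $\zeta$ satisfying $\phi(\xi,\zeta)$;*
- *(e) the minimum of $Q(\xi,\zeta)$ over those $\zeta$, or $0$ if there are none;*
- *(f) $F(\bar A(\xi))$, for any easy function $F$.*

The product $X\times Y$ need not be small.

*Proof.* Let $R=\lfloor M^\varepsilon\rfloor$, with $X\times[R]$ and $Y\times[R]$ small. In (c), (d) and (e) we may assume that values are nonnegative, by adding a power of $M$ and correcting afterwards.

(a) The truth value of $\psi(i)$ is $\#j.\,(j\le1\wedge\psi(i))$, which allows definition by cases. For $t\ge0$ and $t'\ge1$, compute $\lfloor t/t'\rfloor$ by long division in base $M$. There are $O(1)$ digits, and digit $r$ is $\#j.\,(jM^rt'\le\rho)$, where $\rho$ is the current remainder. Other signs follow by cases. Coordinates are obtained from the rank by division.

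(b) Exchange the variable names in the terms for $\bar B$, and count the $j\le|Y|$ that satisfy $\phi$.

(c) Entries have $O(1)$ digits in base $R$, so by (a) we may assume $0\le B<R$. On $Y\times[R]$, the array
$$C(\zeta,r)=|\{\zeta'\in Y:\zeta'=\zeta,\ r\le B(\zeta')\}|$$
is definable by (b). Then $B(g(\xi))$ is the number of $(\zeta,r)$ with $\zeta=g(\xi)$ and $C(\zeta,r)=1$. From now on we use (c) freely to copy arrays to larger index sets.

(d) Expand $Q$ into monomials and pull out the factors that depend on $\xi$. After splitting into digits, it remains to sum an array $0\le B<R$. That sum is the number of $(\zeta,r)\in Y\times[R]$ with $\phi(\xi,\zeta)$ and $r\le B(\zeta)$.

(e) Test emptiness by (b), and find the base-$R$ digits of the minimum from the top. Suppose it is known to lie in $[C(\xi),C(\xi)+R^{k+1})$. The next digit is the number of $r\in[R]$ for which no $\zeta$ satisfies both $\phi$ and $Q<C(\xi)+rR^k$. This takes two uses of (b).

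(f) Consider an $\mathsf{FO(M)}$ formula with $k$ variables over a domain $[K]$, whose input relations are definable arrays depending on $\xi$. If $X\times[K]^k$ is small, then the truth table of every subformula is a definable array on this set. To see this, first replace the bit predicate by its first-order definition from addition and multiplication (Immerman, 1999, Theorem 1.17). Atoms and connectives are then handled by (a) and (c). A quantifier is handled by (b), counting the satisfying tuples that agree with the current one outside the quantified variable.

Taking $K$ to be a small power of $M$, this and (d) define $\lfloor\log_2K\rfloor$, and $2^r$ whenever $2^r\le K$. Products of $O(1)$ such powers give $2^r$ for $r=O(\log M)$. Hence the bits of $\bar A(\xi)$ form definable arrays.

If $F\in\mathsf{TC}^0$, its output bits are given by an $\mathsf{FO(M)}$ formula over a domain of size $O(\log M)$. They are therefore definable, and (d) assembles them into a number. Appendix A does the same for linear-time $F$. Compositions follow. ∎

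### 5.2 Tame Functions

We cannot in general store a function on $[N]\times[N]$ as an array. We will describe such functions piece by piece.

**Definition 4.** A **partition of order $\eta$** consists of a closed term $S=O(N^\eta)$, definable arrays $\bar A$ on $[N]\times[S]$ and $\bar B$ on $[N]$, and a condition $\phi$. For each pair $(i,j)$, exactly one $u\in[S]$ must satisfy $\phi(\bar A(i,u),\bar B(j))$. We say that $(i,j)$ lies in the **piece** $(i,u)$.

An integer function $F(i,j)$ is **polynomial** on the partition if $F(i,j)=Q(\bar A(i,u),\bar B(j))$ on every piece, for one fixed integer polynomial $Q$. It is **piecewise constant** if $Q$ involves only $\bar A$. It is **tame** if, for every $\eta>0$, it is polynomial on some partition of order $\eta$. A float-valued function is tame if its integer encoding is.

We consider only orders for which $[N]\times[S]$ is small. The polynomial, the condition and the number of arrays may depend on $\eta$, but not on the input.

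We may add arrays to a partition. We may also *split* each piece into $O(N^{\eta'})$ parts, using a condition that involves the index of the part. This raises the order by $\eta'$. In particular, two partitions have a common refinement whose order is the sum of theirs. A constant number of polynomials, used on different pieces, can be merged by multiplying each by a $0/1$ array.

It follows that sums, products and truth values of comparisons of tame functions are tame. Moreover:

> (∗) If $F$ is tame, then $\sum_jF(i,j)$ and $\max_jF(i,j)$ are definable arrays on $[N]$.

For this, apply Lemma 3(d) or (e) within each piece, and then over the nonempty pieces belonging to $i$.

## 6 Proof of Theorem 2

The first inclusion is Proposition 1. For the second, we show that every intermediate quantity in an attention head is tame. This takes two lemmas.

**Lemma 4** (Proof in Section 6.1). *Suppose $F$ is polynomial and $G\ge1$ is piecewise constant on a partition of order $\eta$. For every $\eta'>0$, the functions $\lfloor F/G\rfloor$ and $2^E\langle F/G\rangle$ are polynomial on a refinement of order $\eta+\eta'$.*

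**Lemma 5** (Proof in Section 6.2). *If a float-valued function $z$ is tame, then so is $\langle\exp z\rangle$.*

*Proof of Theorem 2.* We show by induction on layers that each coordinate of the hidden state is a definable array on $[N]$. Embeddings, layer norm, affine maps and nonlinearities are easy functions of the data at one position, so Lemma 3(f) covers them.

Consider a head. Its query, key and value coordinates are definable arrays, and hence tame. By Lemma 4, tame floats are closed under truncated products, truncated sums of $O(1)$ terms, and truncated division by a nonnegative definable function of $i$. So $z_{ij}$ is tame, and $s_{ij}$ is tame by Lemma 5.

By (∗) and Lemma 3(f), $Z_i$ is definable. Lemma 4 now shows that each coordinate of $\langle\langle s_{ij}/Z_i\rangle\mathbf v_j\rangle$ is tame. A second use of (∗) and Lemma 3(f) defines $\mathbf a_i$.

After the last layer, some term $t(i)$ encodes the value tested by the output head. The required sentence is $\exists i.\,(i=N\wedge t(i)>0)$. ∎

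### 6.1 Truncation Is Piecewise Polynomial

The quotient $\lfloor F/G\rfloor$ may have too many values to enumerate. Once the key is written in short digits, all but a small carry can be computed from the query alone.

*Proof of Lemma 4.* Let $D\ge1$ bound the degree of the polynomial for $F$. Take $R=\lfloor N^\varepsilon\rfloor$ with $\varepsilon D\le\eta'/2$. Write each entry of $\bar B(j)$ in base $R$, attaching its sign to each digit. This gives a tuple $y(j)$ of $O(1)$ definable arrays of magnitude less than $R$. Substituting,
$$F(i,j)=\sum_\nu c_\nu(i,u)\,y(j)^\nu .$$
The sum has a constant number $C$ of monomials, each of degree at most $D$, and the $c_\nu$ are definable.

By Lemma 3(a), write $c_\nu=Gb_\nu+r_\nu$ with $0\le r_\nu<G$. Then
$$\lfloor F/G\rfloor=\sum_\nu b_\nu y^\nu+g,\qquad\text{where}\quad Gg\le\sum_\nu r_\nu y^\nu<G(g+1).$$
The condition on the right determines the integer $g$, and $|g|\le CR^D=O(N^{\eta'/2})$. Split each piece according to $g$. This proves the first claim.

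For the second, first split by the sign of $F$ and by the least $e\in[-E,E]$ with $|F|/G<2^{p+e}$. There are $O(\log N)$ cases. Each is described by a condition, since $2^{E+e}$ is a definable array. If there is no such $e$, the truncation is the largest float, with the sign of $F$. Otherwise
$$2^E\langle F/G\rangle=\pm\,2^{E+e}\left\lfloor\frac{2^E|F|}{2^{E+e}G}\right\rfloor,$$
and the argument above applies. ∎

### 6.2 The Rounded Exponential Is Piecewise Polynomial

A Taylor polynomial of constant degree determines $\langle e^z\rangle$ unless $e^z$ lies extremely close to a float. We show that a short interval contains only a constant number of such exceptional $z$. The proof adapts the method of Bombieri and Pila (1989), which Brisebarre and Hanrot (2026) have used to search for hard-to-round arguments.

**Lemma 6.** *For all $c,\eta>0$ there are integers $J,\lambda$ such that the following holds for large $N$ and every positive integer $T\le N^c$. Each interval of length at most $N^{-\eta}$ inside $[-c\ln N,c\ln N]$ contains fewer than $J$ points $z\in T^{-1}\mathbb Z$ for which $Te^z$ is within $N^{-\lambda}$ of an integer.*

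*Proof.* Choose $D$ so large that $J=D^2$ satisfies $\eta J(J-1)/2>3cD^3+1$. Suppose $z_1<\dots<z_J$ are such points. Pick $y_t\in T^{-1}\mathbb Z$ with $|e^{z_t}-y_t|\le N^{-\lambda}$. Consider the determinants
$$\Delta=\det\big(z_t^{\,r}e^{sz_t}\big),\qquad\Delta'=\det\big(z_t^{\,r}y_t^{\,s}\big),$$
with rows indexed by $t\in[J]$ and columns by $0\le r,s<D$. The entries of the second matrix lie in $T^{-2D}\mathbb Z$. Hence
$$\Delta'=0\quad\text{or}\quad|\Delta'|\ge N^{-2cD^3}.\tag{2}$$

Let $f_{rs}(w)=w^re^{sw}$ and $w_t=z_t-z_1$. Pull the factor $e^{sz_1}$ out of each column of the first matrix, and apply triangular column operations within each value of $s$. Then take divided differences of the rows. This gives
$$\Delta=e^{z_1D^2(D-1)/2}\cdot\prod_{t<t'}(z_{t'}-z_t)\cdot\det\big(f_{rs}[w_1,\dots,w_t]\big).$$
The first factor lies between $N^{-cD^3}$ and $N^{cD^3}$. Each difference lies between $N^{-c}$ and $N^{-\eta}$.

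As $N$ grows, all $w_t$ tend to $0$ uniformly, so the last factor tends to
$$\omega=\det\big(f_{rs}^{(t-1)}(0)/(t-1)!\big).$$
This is a nonzero multiple of the Wronskian of the $f_{rs}$ at $0$. These functions form a basis of solutions of $\prod_{s<D}(\frac{d}{dw}-s)^Df=0$, so $\omega\ne0$. By the choice of $D$, for large $N$,
$$\tfrac12|\omega|\,N^{-cD^3-cJ^2}\le|\Delta|\le2|\omega|\,N^{-2cD^3-1}.$$

All entries of both matrices are $N^{O(1)}$, so $|\Delta-\Delta'|\le N^{C-\lambda}$ for a constant $C$ depending only on $c$ and $D$. Choose $\lambda>C+cD^3+cJ^2$. For large $N$ we get $|\Delta-\Delta'|\le|\Delta|/2$. Then $0<|\Delta'|<N^{-2cD^3}$, contradicting (2). ∎

The exceptional arguments will be evaluated one at a time, at higher precision.

**Lemma 7.** *For $z\in2^{-E}\mathbb Z$ with $|z|\le p+E$, the map $z\mapsto\lfloor2^Ee^z\rfloor$ is easy.*

*Proof.* We use the following effective transcendence bound (Baker, 1975, Chapter 3; Nesterenko and Waldschmidt, 1996). There is an absolute constant $C$ such that
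$$|z-\ln y|\ge2^{-b^C}$$
whenever $b\ge2$ and the rationals $z\ne0$ and $y>0$ have numerators and denominators of magnitude at most $2^b$.

In our range, it follows that for $z\ne0$ the number $2^Ee^z$ is at distance at least $2^{-(\log N)^{O(1)}}$ from every integer. So $(\log N)^{O(1)}$ terms of the exponential series determine its floor. Their exact sum and its floor are computable in $\mathsf{TC}^0$ from the $\Theta(\log N)$ bits of $z,p,E,N$. The case $z=0$ is immediate. ∎

*Proof of Lemma 5.* Clamping $z$ to $[-(p+E),p+E]$ preserves tameness and does not change $\langle e^z\rangle$. Let $T=2^E$ and $X=Tz$. All floats are multiples of $1/T$, so
$$\langle e^z\rangle=\big\langle\lfloor Te^z\rfloor/T\big\rangle.$$
By Lemma 4, it suffices to show that $\lfloor Te^z\rfloor$ is tame.

Fix a rational $\eta>0$, and take $J,\lambda$ from Lemma 6 with $c$ large enough. Start with a partition of order $\eta$ on which $X$ is polynomial. Let $H=\lceil N^\eta\rceil$. Split each piece according to the interval $[z_0,z_0+1/H)$ containing $z$, where $z_0\in H^{-1}\mathbb Z$. There are $O(N^\eta\log N)$ such intervals.

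Since $Te^z=N^{O(1)}$, its Taylor polynomial at $z_0$ of some constant degree has error at most $N^{-\lambda}/4$ on the interval. Expand this polynomial in powers of $X$, and approximate each coefficient to within $1/G$ by a multiple of $1/G$. If $G$ is a large enough power of $N$, we obtain a polynomial $P$ with integer coefficients such that
$$|P(X)/G-Te^z|\le N^{-\lambda}/2 .$$
The coefficients are easy functions of $z_0$ and $N$, again by summing the exponential series. By Lemma 3(f), $P(X)$ is polynomial on the partition.

By Lemma 4, we can make $\lfloor P(X)/G\rfloor$ polynomial at an extra cost of $\eta$ in the order. Now split each piece in two, according to whether $P(X)/G$ is within $N^{-\lambda}/2$ of an integer. This is a condition on the remainder $P(X)-G\lfloor P(X)/G\rfloor$.

*Far from an integer.* On these pieces, $\lfloor Te^z\rfloor=\lfloor P(X)/G\rfloor$.

*Close to an integer.* On these pieces, $Te^z$ is within $N^{-\lambda}$ of an integer. By Lemma 6, $X$ takes fewer than $J$ values on the piece $(i,u)$. List them as arrays $X_1(i,u),\dots,X_J(i,u)$ by $J$ uses of Lemma 3(e), each taking the least value above the preceding one. Split the piece according to the least $t$ with $X=X_t(i,u)$. On each part, $X$ is an array entry, so $\lfloor Te^z\rfloor$ is one too, by Lemmas 7 and 3(f).

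Thus $\lfloor Te^z\rfloor$ is polynomial on a partition of order $4\eta$. Since $\eta$ was arbitrary, it is tame. ∎

## 7 Conclusion

Up to an arbitrarily small power of the context length, a log-precision transformer does what a constant number of rounds of one operation can do. In each round, every position counts the positions that satisfy a polynomial condition with it. Softmax, layer norm and rounding add nothing beyond this, and every such counting program can be run by a transformer.

Three questions remain. The first is whether $\mathsf{Soft}[1]=\mathsf{FOC}^2[1]$ with no slack at all. The second is what happens when the head dimension grows, or when floats have exponential range. The third is whether some $\mathsf{FO(M)}$ language has exponent greater than $1$. By Theorem 2, this last question can now be studied in logic alone.

## A Linear-Time Functions Can Be Applied to Arrays

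We complete the proof of Lemma 3(f) using three known facts.

1. Given a block length $b$, a multitape machine can be made *block-respecting* with a constant slowdown independent of $b$. Its heads then pass between length-$b$ tape blocks only at times divisible by $b$ (Hopcroft et al., 1977).
2. The *graph* of such a run has one vertex per time block. It has an edge $s\to t$ if $t=s+1$, or if $t$ scans a tape block last scanned in $s$. For a fixed number of tapes, such a graph on $r$ vertices has $O(r/\log^*r)$ vertices whose removal leaves every vertex with $O(r/\log^*r)$ ancestors (Paul et al., 1983).
3. A relation on $O(b)$-bit strings that is decidable in time $O(b)$ is first-order definable with the bit predicate over the domain $[2^b]$, with strings coded as tuples (Barrington et al., 1990).

By adding the index of an output bit to $X$ and to the argument, we may assume that $F$ is a predicate. Fix a large constant $r$ and a block length $b=\Theta((\log M)/r)$ such that the block-respecting machine finishes within $r$ time blocks. It idles after halting.

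A *schedule* lists the tape blocks scanned in each time block. Only constantly many schedules can occur, and each determines a graph.

A *record* for a time block gives the state, the head positions and the contents of the scanned blocks at its end. It has $O(b)$ bits. Call a record *consistent* if it agrees with the schedule and results from running $b$ steps. The run starts from the records of its in-neighbors and the initial contents of any newly visited tape blocks. Those initial contents are definable arrays. By fact 3, consistency is expressible over $[2^b]$ with a number of variables independent of $r$.

For each schedule, let $V$ be the set given by fact 2, together with the last vertex. Let $U_t$ consist of $t$ and all vertices with a path to $t$ that avoids $V$ except possibly at $t$. In-degrees are bounded, so $|U_t|=O(r/\log^*r)$. Every in-neighbor of a vertex of $U_t$ lies in $U_t\cup V$.

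The machine accepts iff the following holds for some schedule:

> There are records for $V$, the last one accepting, such that for every $t$ there are records for $U_t\setminus V$ making all records of $U_t$ consistent.

An accepting run supplies these records. Conversely, induction on time shows that the schedule and every chosen record agree with the true run.

The conjuncts for different $t$ can reuse variables. The statement therefore has $k=O(r/\log^*r)$ variables over $[2^b]$, and $2^{bk}=M^{O(1/\log^*r)}$. For large $r$, the set $X\times[2^b]^k$ is small. The formula evaluation in Lemma 3(f) now applies. ∎

## B Hard Attention Has the Same Exponent

*Proof of Theorem 3.* For a hard transformer, $z_{ij}$ is tame as before. By (∗), $\max_jz_{ij}$ is definable, so $s_{ij}$ is tame. The rest of Section 6 is unchanged. This proves $\mathsf{Hard}[a]\subseteq\mathsf{FOC}^2[a']$.

For the converse, we have $M$ tokens and must evaluate a sentence on the first $N$. Since $n=\lceil M^{1/a'}\rceil$, the number $N$ is an easy function of $M$. Registers now hold unscaled integers. We take $p$ and $E$ to be large multiples of $\log M$, so that integer arithmetic is exact and all other errors are below any required inverse polynomial.

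**Lookups.** Suppose $X$ is within $1/4$ of an integer in $[M]$. The score $2Xj-j^2$ is maximized at that integer, with a gap of at least $1/2$ (cf. Barceló et al., 2024). So a position can read the registers of any position that it can name.

By reading a table stored in the positional encoding, it can also apply an easy function to any integer of magnitude less than $M/3$. In particular, it can round, extract digits, square small integers and hence multiply them, and scale them by powers of a base. A ReLU with a large positional offset can zero a register on any easy set of positions.

**From inequalities to equalities.** By (1), it suffices to compute $|\{j\le N:P(i,j)\ge0\}|$ for each $i\le N$. Here $P$ has degree $D$ in registers with values in $\{0,\dots,N\}$, which we zero beyond position $N$. We use a prefix decomposition in the style of Vassilevska and Williams (2009).

Expanding the registers in base $R=\lfloor N^\varepsilon\rfloor$ gives $P=\sum_{s=0}^kR^sP_s$. Here $k$ is constant, and the $P_s$ are fixed polynomials in the digits with $|P_s|\le W=O(R^D)$. Put $Q_{k+1}=0$ and $Q_s=RQ_{s+1}+P_s$, so that $Q_0=P$.

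If $|Q_{s+1}|>W$, then $Q_s$ has the same sign and $|Q_s|>W$. Consider the least $s\ge0$ with $|Q_{s+1}|\le W$. It shows that $P\ge0$ is the disjoint union of the events
$$Q_{s+1}=g\ \wedge\ P_s=g'\qquad(|g|,|g'|\le W),$$
taken over $Rg+g'>W$ when $s\ge1$, and over $Rg+g'\ge0$ when $s=0$. We treat each $s$ separately. It has $S=O(R^{2D})$ events, and we choose $\varepsilon$ so that $NR^{2D}=o(M)$.

**Counting.** Assign a helper position to each triple $(i,g,g')$ with $i\le N$ and $|g|,|g'|\le W$. Enlarging $S$ to $(2W+1)^2$, each $i$ has $S$ helpers. A helper reads the digits of $i$ and attends with score
$$-(Q_{s+1}-g)^2-(P_s-g')^2-\mathbb 1[j>N].$$
This is an inner product. Its entries are combinations of integers of magnitude $O(R^{2D})$ scaled by powers of $R$, so lookups compute them.

Replace the key at position $M$ by zero, and place value $1$ there and $0$ elsewhere. If the event holds for $c$ positions $j\le N$, the head returns $y=\langle1/(c+1)\rangle$. The score $2j-yj^2$ then selects position $c+1$, with an inverse-polynomial gap. The helper reads $Sc$ from the positional encoding there. Helpers whose $(g,g')$ is not one of the events replace this by zero.

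Finally, let $o_j$ be the position that $j$ helps, or $0$ if there is none. Position $i$ attends with score $2io_j-o_j^2$, which averages over its $S$ helpers. The result is the sum of their counts, up to an error below $1/4$. One more lookup rounds it. ∎

## C Width Can Replace Padding

*Proof of Theorem 4.* Suppose a uniform family of width $O(n^\delta)$ recognizes $L$, and take $a'>1+2\delta$. The activations, and the individual products in the affine maps and layer norms, form arrays of size $O(n^{1+2\delta})$. Their index sets are small. Lemma 3(f) defines the weights and the scalar operations, and Lemma 3(d) defines the sums.

For attention, index queries and keys by $[n]\times[h]$, and multiply $s_{ij}$ by the indicator that their heads agree. The head dimension is constant, so Sections 5.2 and 6 apply with this small set in place of $[N]$. Thus $L\in\mathsf{FOC}^2[a']$. Letting $\delta$ tend to $0$ proves one direction.

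Conversely, let $\delta$ be rational and $L\in\mathsf{FOC}^2[1+\delta/2]$. Put $S=2^{\lceil\delta\lceil\log_2n\rceil/2\rceil}$. Let $x'$ be $x$ with $S-1$ blanks inserted after each symbol.

We rewrite the sentence for $L$ to run on $x'$. Restrict all counts to the first $\lfloor n^{1+\delta/2}\rfloor$ positions. For each input letter $\sigma$, replace $\sigma(i)$ by $\exists j.\,(j=(i-1)S+1\wedge\sigma(j))$, and symmetrically for $\sigma(j)$. A blank is the absence of all letters.

Now carry out the construction of Section 3 on $x'$, with each real token holding the registers of its $S$ positions of $x'$. Positions communicate only through Lemma 1. A count over $x'$ is a sum of $S$ counts over the real tokens, one for each offset within a block. So one use of Lemma 1 on $x'$ becomes $S^2$ parallel uses on $x$, followed by a linear sum.

The heads have constant dimension, and the width is $O(S^2)=O(n^\delta)$. The squares of the register coordinates still sum to less than $2^{-p}$, so layer norm is still the identity. The weights repeat a fixed pattern, with offsets given by bit fields of the indices. They are therefore easy, as is the positional encoding. ∎

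## D Quantified Boolean Formulas Have Exponent Greater Than One

The argument follows Fortnow (2000). Allender and Koucký (2010) used related time-space tradeoffs against uniform threshold circuits.

*Proof of Corollary 2.2.* A sentence on $M$ positions can be evaluated in logarithmic space. It can also be evaluated in time $\tilde O(M^2)$, by tabulating its counting subterms. Finally, it can be evaluated in $\Sigma_2$-time $\tilde O(M)$: guess all the tables, universally choose one entry, and recount it. Since sentences can be negated, the same holds for $\Pi_2$-time.

Suppose the language has exponent $1$. It is hard for $\mathsf P$ under logspace reductions, so $\mathsf P=\mathsf{LOGSPACE}$. It is also hard for linear $\Sigma_2$-time under quasilinear-time reductions, by the encoding of Cook (1988). Hence, for all $c\ge1$ and $\varepsilon>0$,
$$\Sigma_2\mathsf{TIME}(n^c)\subseteq\Pi_2\mathsf{TIME}(n^{c+\varepsilon})\cap\mathsf{DTIME}(n^{2c+\varepsilon}),$$
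and the same holds with $\Sigma_2$ and $\Pi_2$ exchanged.

Swapping the two innermost quantifier blocks removes one alternation at an arbitrarily small cost in the exponent. Repeating this gives $\Sigma_k\mathsf{TIME}(n)\subseteq\mathsf{DTIME}(n^3)$ for every $k$. But $\mathsf{LOGSPACE}\subseteq\bigcup_k\Sigma_k\mathsf{TIME}(n)$ (Nepomnjaščiĭ, 1970). So $\mathsf P\subseteq\mathsf{DTIME}(n^3)$, contradicting the time hierarchy theorem. ∎
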